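# Worst-Case Regret of Naive Bayes Detection by Censoring Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of sensors listens for a Gaussian target signal in independent Gaussian noise. Each sensor computes energies over one band of $k$ Fourier frequencies, with flat spectra. It sends only energies above a threshold, which noise alone exceeds with probability $p\le 1/4$, and messages are lost independently. The Naive Bayes detector uses the exact marginal distributions of the received data but ignores their dependence. We ask how small $p$ can be before this detector fails for some network. There are three results. 1) For known signal-to-noise ratios, its largest excess risk, over networks of all sizes, is of exact order $\min(1,\log^2(1/p)/k)$. 2) When $k\to\infty$ and $\log(1/p)/\sqrt k$ converges, this worst case has an explicit limit, given by a lognormal Laplace transform. 3) For unknown target parameters the upper bound persists, with a term for the complexity of the prior. Examples show that neither this term nor the independence of the noise can be dropped.

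**Key words:** Censoring, distributed detection, energy detector, missing data, Naive Bayes, regret, sensor network.

## 1 INTRODUCTION

Sensors with a limited power supply often practise **censoring**: they report to the fusion center only when their measurement is informative. For independent sensors this is well understood ([2], [16]). Sensors that hear the same random source are dependent, however, and the likelihood then involves an integral over everything that was not reported.

Hössjer, Nyberg, Petrovic, Sjöberg and Öberg [8] met this difficulty for underwater networks that censor band energies and also lose messages. They replaced the likelihood by a product of marginals, the **Naive Bayes** approximation. It worked well in simulations with five sensors, each sending a fraction $p=0.05$ of its energies when no target is present.

Since a smaller $p$ saves more power, it is natural to ask how far $p$ can be lowered. Two opposite effects are at work:

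a) Censoring hides most of the energies, and with them most of their correlation. It is remarked in [8] that the censoring rule improves the approximation.

b) Censoring turns silence into evidence. Naive Bayes counts every silent sensor as a separate witness, although one quiet moment of the source can silence them all.

Earlier work does not decide between these effects. Fusion rules for censored dependent data are proposed in [1] and [7] and compared with the independence rule by simulation. Closest to our question are [12] and [13], which find asymptotic distributions of tests built from local estimates or marginal densities, and [14], which bounds the error of a factorized approximation to the joint density of the energies. These three papers concern uncensored data. General explanations for the success of Naive Bayes are given in [3] and [5]. We know of no earlier bound on its excess risk in a censoring network that is uniform in the size of the network.

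Our first contribution is to determine the worst case over all networks with known signal-to-noise ratios. We assume one band with flat spectra, independent noise, independent losses, exact marginals and $p\le1/4$. With $k$ the number of frequencies in the band, Naive Bayes is asymptotically optimal, uniformly over networks, if and only if
$$\log(1/p)=o(\sqrt k).$$
Thus b) prevails in the worst case, but only under very hard censoring. We find the order of the excess risk for all $k$ and $p\le 1/4$, and its exact limit at the transition.

Our second contribution is the inequality behind the upper bound. It controls the excess risk of a whole network by a ratio of dependence to discrimination computed for one observation at a time, and it also handles priors on the target parameters. It uses the vanishing of the linear term when a mixture is expanded around the product of its marginals, as done for permutation mixtures in [6]. In our problem the two laws can be almost singular, so we compare them only where the decision is in doubt, by exponential tilting ([4]). The lognormal limit has a classical relative in the extremes of strongly dependent Gaussian sequences ([15]).

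Sections 2 and 3 define the model and the detectors. Section 4 states the theorems, Section 5 gives examples and Section 6 lists what remains open. The theorems are proved in the appendices.

## 2 MODEL FOR SIGNALS AND MISSING DATA

### 2.1 Band Energies

A **cell** is a pair of a sensor and a time block, so $N$ sensors and $w$ blocks give $n=Nw$ cells. The energy in cell $i$, in units of the noise level, is
$$Y_i=\|\sqrt{s_i}\,X_i+\varepsilon_i\|^2. \tag{1}$$
Here $s_i\ge0$ is the **signal-to-noise ratio**, and $X_i,\varepsilon_i$ are standard complex normal vectors in $\mathbb C^k$. The noise vectors are independent of each other and of $X=(X_1,\dots,X_n)$. The joint distribution of $X_1,\dots,X_n$ is arbitrary, which allows any pattern of delays and overlapping blocks.

Equation (1) is the exact form of the one-band features of [8] when signal and noise are white, and the attenuation and the integer delay are constant within a block. The **source energy** $G_i=\|X_i\|^2$ has a $\Gamma(k,1)$ distribution. We write $g_s$ for the density of $(1+s)G_i$, so that $Y_i$ has density $g_{s_i}$.

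### 2.2 Censoring and Losses

Throughout the paper $0<p\le1/4$, and $\lambda$ is defined by $\int_\lambda^\infty g_0=p$. The energy $Y_i$ is sent if $Y_i\ge\lambda$, which happens with probability $Q_i=\int_\lambda^\infty g_{s_i}$. A sent energy arrives with a known **reception probability** $P_i$, independently of everything else.

The fusion center observes either $Y_i$ or silence, written $*$. It cannot tell a censored energy from a lost one. The observation from cell $i$ has density
$$f_i(y)=P_i\,g_{s_i}(y)\quad(y\ge\lambda),\qquad f_i(*)=1-P_iQ_i, \tag{2}$$
with respect to Lebesgue measure plus a unit mass at $*$. For $s_i=0$ we call this density $f_{0i}$.

## 3 DETECTORS AND REGRET

Under the null hypothesis there is no target, and the data have density $f_0=\prod_i f_{0i}$. Under the alternative a parameter $\theta$ is drawn from a prior $\Pi$. It determines the ratios $s_i(\theta)$ and the law of $X$. Let $f_\theta$ be the joint density of the data and $\tilde f_\theta$ the product of its marginals (2). Put
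$$f=\int f_\theta\,\Pi(d\theta),\qquad \tilde f=\int\tilde f_\theta\,\Pi(d\theta).$$

The risk of a detector is $c_0$ times its false alarm probability plus $c_1$ times its miss probability. The positive weights combine costs and prior probabilities, and $c_0+c_1=1$.

The Bayes detector declares a target when $c_1f>c_0f_0$. The Naive Bayes detector does so when $c_1\tilde f>c_0f_0$. It is the detector of Section 4.6.2 of [8], with exact marginals and exact integration over the prior.

The **regret** $\Delta$ is the difference of their risks, which is the integral of $|c_1f-c_0f_0|$ over the set where they disagree. It satisfies
$$\Delta\le\int\min(c_0f_0,c_1\tilde f)\,\big|f/\tilde f-1\big|. \tag{3}$$
Indeed, if $c_1\tilde f\le c_0f_0<c_1f$, then $c_1f-c_0f_0\le c_1(f-\tilde f)$. If $c_1f\le c_0f_0<c_1\tilde f$, then $c_0f_0-c_1f\le c_0f_0(1-f/\tilde f)$. This argument is pointwise, and it does not require $\tilde f$ to integrate to one.

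## 4 WORST-CASE REGRET

### 4.1 Known Signal-to-Noise Ratios

Let $\Delta^*(k,p)$ be the supremum of $\Delta$ when $\Pi$ is a point mass. The supremum is over all $n$, all $s_i$ and $P_i$, all joint laws of $X$ and all weights $c_0,c_1$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $0<p\le1/4$,*
$$c\,\min\Big(1,\frac{\log^2(1/p)}{k}\Big)\le\Delta^*(k,p)\le C\,\min\Big(1,\frac{\log^2(1/p)}{k}\Big).$$

The lower bound needs only one time block, no losses, and at most $\lceil2/p\rceil$ identical sensors.

### 4.2 The Transition

With $Z$ standard normal, define
$$\mathcal L_\sigma(\tau)=E\exp\big(-\tau e^{\sigma Z-\sigma^2/2}\big),\qquad
\Psi(\sigma)=\sup_{\tau>0}\frac{\mathcal L_\sigma(\tau)-e^{-\tau}}{1+e^{-\tau}}. \tag{4}$$
By Jensen's inequality $\mathcal L_\sigma(\tau)$ is strictly increasing in $\sigma$, and it runs from $e^{-\tau}$ to $1$. Hence $\Psi(0)=0$, $\Psi(\sigma)>0$ for $\sigma>0$, and $\Psi(\sigma)\to\Psi(\infty):=1$ as $\sigma\to\infty$.

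**Theorem 2** *Let $k\to\infty$ and $\log(1/p)/\sqrt k\to\gamma\in[0,\infty]$. Then*
$$\Delta^*(k,p)\to\Psi(\gamma/2).$$
*If $\gamma<\infty$ and the threshold $c_0/c_1$ for $\tilde f/f_0$ is replaced, in each network, by the best threshold, then the supremum of the regret over the same networks tends to zero.*

The formula has a simple heuristic explanation. Write $\lambda=k+t\sqrt k$, so that $t^2\approx2\log(1/p)$. A change of one standard deviation in the source energy changes the logarithm of a sensor's sending probability by about $s(t-s\sqrt k)$. This is largest, about $\gamma/2$, when the target lifts the mean energy halfway to the threshold. If such sensors are expected to send $\tau$ messages, total silence has probability about $\mathcal L_{\gamma/2}(\tau)$, while Naive Bayes assigns it $e^{-\tau}$. The main part of the proof shows that no other network is worse.

### 4.3 Unknown Target Parameters

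Define the neighborhoods
$$B_\theta=\Big\{\theta';\ \sum_i\Big|\log\frac{1+s_i(\theta')}{1+s_i(\theta)}\Big|\le\frac1k\Big\}.$$

**Theorem 3** *There is an absolute constant $C$ such that, for every network of Section 2 and every prior,*
$$\Delta\le\frac Ck\int\log^2\frac{1}{p\,\Pi(B_\theta)}\,\Pi(d\theta).$$

If $\Pi$ has $K$ atoms, those of mass below $e^{-v}/K$ have total mass at most $e^{-v}$. Theorem 3 then gives $\Delta\le C\log^2(K/p)/k$, for any number of sensors.

## 5 EXAMPLES

### 5.1 A Linearly Moving Target

As in [8], let the target have power $\xi$ and position $x_q=(\psi_1,\psi_2,\psi_3)+q(\psi_4,\psi_5,\psi_6)$ in block $q$, where $|q|\le w$. Give $\psi$ a normal prior and $\xi$ an independent gamma prior. We neglect the motion of the target during propagation. For a sensor at $z_j$, the ratio $s_i$ is then proportional to $\xi(1+\|x_q-z_j\|^2/\delta^2)^{-2}$.

In the coordinates $(\psi,\log\xi)$, each $\log(1+s_i)$ is Lipschitz with constant $O(w)$. So $B_\theta$ contains a ball whose radius is of order $1/(Nw^2k)$. On this ball, minus the logarithm of the prior density is $O(1+\|\psi\|^2+|\log\xi|+\xi)$, which is square integrable under $\Pi$. Theorem 3 gives
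$$\Delta\le C'\,\frac{\log^2(Nwk/p)}{k},$$
where $C'$ depends only on $\delta$ and the prior. In particular it does not depend on the sensor positions or the reception probabilities.

### 5.2 Many Possible Sites

For every $k$ and $p$, a sufficiently rich prior brings the regret arbitrarily close to $1/2$. Take $K$ sites, each with two sensors and no losses. The target occupies a uniformly chosen site and is heard only there, with $s=1$. Its signal is common to the two sensors and independent between the $w$ blocks.

For one site and one block, let $D_1$ and $D_2$ be the Kullback-Leibler divergences of the product law and of the true law from the null law. The naive log likelihood ratio has mean $D_1$ under both laws. Moreover $D_2-D_1$ is the mutual information between the two sensors. It is positive, because their sending probabilities increase strictly with the common source energy. Choose $D_1<D'<D<D''<D_2$, put $K=\lceil e^{wD}\rceil$ and let $w\to\infty$.

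Declare a target when the true likelihood ratio of some site exceeds $e^{wD''}$. Both error probabilities tend to zero, by Markov's inequality and the law of large numbers.

In contrast, $\tilde f/f_0$ is the average of $K$ naive ratios, and the occupied site contributes $e^{w(D_1-D)+o_P(w)}\to0$. Truncate the ratios of the empty sites at $e^{wD'}$. The removed part of the average has mean $o(1)$, and the rest has variance at most $e^{wD'}/K\to0$. So $\tilde f/f_0\to1$ in probability under both hypotheses, and $\Delta\to c_1$ for every $c_1<1/2$.

### 5.3 Correlated Noise

It is conjectured in Section 6 of [8] that dependent noise does little harm to Naive Bayes. This cannot hold uniformly in the size of the network. Fix $k$, $p$ and any $0<\chi<1$, and let $\varepsilon_i=\sqrt\chi\,\varepsilon_0+\sqrt{1-\chi}\,\varepsilon_i'$ with independent standard terms. Use one block, a common signal $X$, no losses and $c_0=c_1$. Half of the sensors have ratio $s>0$ and the others have ratio $0$.

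As $N\to\infty$, the fractions of sensors that send in the two groups converge. The limits are the same strictly increasing function of $\|\sqrt\chi\,\varepsilon_0+\sqrt sX\|$ and of $\|\sqrt\chi\,\varepsilon_0\|$. They differ almost surely with a target and agree without one, so the Bayes risk tends to zero.

Naive Bayes ignores the second group. Any rule based on the first group has risk at least that of testing variance $\chi$ against $\chi+s$ from one normal vector in $\mathbb C^k$. This tends to $1/2$ as $s\to0$. Hence the supremum of the regret is at least $1/2$.

## 6 CONCLUSIONS

For known signal-to-noise ratios, the worst-case cost of ignoring dependence is governed by $\log(1/p)/\sqrt k$ alone. At the transition the cost comes from a misplaced threshold, and recalibration removes it. For finite $\gamma>0$, the extremal networks constructed below have $p^{-1/4+o(1)}$ sensors.

The constants in Theorems 1 and 3 have not been optimized, so these theorems give rates and not numerical guarantees. We have not treated several bands, spectral leakage, dependent losses or $p>1/4$. The errors of the normal and Laplace approximations in [8] are also separate questions.

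# APPENDICES

The letters $c,C$ denote positive absolute constants that may change from line to line.

## A Distribution of One Cell

Let $G\sim\Gamma(k,1)$, $G^\circ=(G-k)/\sqrt k$ and $\lambda=k+t\sqrt k$. Lemma 1 of [10] gives, for $v>0$,
$$\mathbb P(G^\circ\ge\sqrt{2v}+v/\sqrt k)\le e^{-v},\qquad \mathbb P(G^\circ\le-\sqrt{2v})\le e^{-v}. \tag{A.1}$$
For $1\le\Lambda\le k$ and $u\ge1$, it follows that $\mathbb P(|G^\circ|\ge3u\sqrt\Lambda)\le2e^{-u\Lambda}$. Hence, for an event $B$ and $0\le j\le8$,
$$\mathbb P(B)\ge e^{-C\Lambda}\quad\Longrightarrow\quad E(|G^\circ|^j\mid B)\le C'\Lambda^{j/2}. \tag{A.2}$$

A log-concave law has mass at least $1/e$ on each side of its mean ([11]). By Stirling's formula, $g_0\le(2\pi k)^{-1/2}$ on $[k,\infty)$. Therefore
$$1/e\le\mathbb P(G^\circ\ge0)\le1-1/e,\qquad \mathbb P(G^\circ\ge1/4)>1/4,\qquad t>1/4. \tag{A.3}$$

Both Kullback-Leibler divergences between $g_0$ and $g_s$ are at most $ks^2/2$. If $\mathbb P,\mathbb P'$ are these two laws, in either order, the data processing inequality gives
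$$\mathbb P(B)\log(1/\mathbb P'(B))\le ks^2/2+\log2. \tag{A.4}$$
Taking $s=t/\sqrt k$ and $B=[\lambda,\infty)$, we obtain from (A.3) that
$$\log(1/p)\le Ct^2. \tag{A.5}$$

Now fix a cell with $s>0$. For an energy $y$, put
$$\rho=\frac s{1+s},\qquad \mu=\sqrt k\min(s,1),\qquad x=\frac y{1+s},\qquad z=\frac{x-k}{\sqrt k}.$$
Under $g_s$, $z$ is distributed as $G^\circ$. The threshold corresponds to $z_\lambda=(t-s\sqrt k)/(1+s)$, which decreases with $s$. The log likelihood ratio is
$$\ell(y)=\log\frac{g_s(y)}{g_0(y)}=s\sqrt k\,z+k\big(s-\log(1+s)\big). \tag{A.6}$$
Gaussian conditioning shows that, given $Y=y$,
$$G\ \overset d=\ \|\sqrt{\rho x}\,\mathbf e+\sqrt{1-\rho}\,\varepsilon\|^2, \tag{A.7}$$
with $\mathbf e$ a unit vector and $\varepsilon$ standard complex normal.

Write the conditional density of $Y$ given $G$ as $(1+u_y)g_s(y)$, so that $Eu_y=0$. The pair $(G,x)$ has Kibble's bivariate gamma law [9]. That is, $1+u_y=K_\rho(G,x)$, where
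$$K_\rho(v,x)=\frac{e^{-\rho(v+x)/(1-\rho)}}{(1-\rho)^k}\sum_{j\ge0}\frac{(\rho vx)^j}{(1-\rho)^{2j}(k)_j\,j!}=\sum_{j\ge0}\rho^je_j(v)e_j(x). \tag{A.8}$$
Here $(k)_j$ is the rising factorial, and the $e_j$ are the orthonormal polynomials of $g_0$.

Let $W=\mathbb P(Y\ge\lambda\mid G)/Q$. It increases with $G$ and has mean one. Expanding the indicator of sending in the $e_j$ gives
$$Q\operatorname{Var}(W)\le\rho^2(1-Q). \tag{A.9}$$

We measure fluctuations by the even convex function $\omega(u)=u^2/(1+|u|)$. It satisfies $\omega(au)\le\max(1,a^2)\,\omega(u)$ and
$$\tfrac14\omega(u)\le(\sqrt{1+u}-1)^2\le2\omega(u),\qquad u\ge-1. \tag{A.10}$$
Since $\omega(0)=0$, Jensen's inequality for $\omega$ holds for every measure of mass at most one.

**Lemma 1** *For all $s,y>0$, we have $d(y):=E\omega(u_y)\le16\mu^2(z^2+\mu^2)/k$.*

**Proof.** For $s>1$, use $d\le E|u_y|\le2$. Let $s\le1$ and $r=\rho^2\le1/4$. The usual inequalities between the Hellinger, Kullback-Leibler and $\chi^2$ divergences give, with (A.10) and (A.8),
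$$d(y)/4\le\log E(1+u_y)^2=\log K_r(x,x).$$
Since $(k)_j\ge k^j$, the first formula in (A.8) yields
$$\log K_r(x,x)\le-k\log(1-r)-kr+\frac rk\Big(\frac x{1-r}-k\Big)^2\le4rz^2+2kr^2.$$
Finally, $r\le\mu^2/k$. □

## B From One Cell to the Network

In this appendix the observations may be any variables that are conditionally independent given a latent variable, over which $E$ averages. Let their marginal densities be $f_i$ and their conditional densities $(1+u_i)f_i$. Let $f_{0i}\ne f_i$ be densities with the same supports. In our application, cells with $s_iP_i=0$ have $f_i=f_{0i}$ and $u_i=0$, and are omitted.

Put
$$L_i=f_i/f_{0i},\qquad L=\prod_iL_i,\qquad \tilde f=\prod_if_i,\qquad F=\prod_i(1+u_i),$$
so that the joint density is $f=\tilde f\,EF$. For $0<\alpha\le1/2$, let $M_i$ be the measure with density $L_i^{-\alpha}f_i$, and define
$$H_i=1-\int dM_i\in(0,1),\qquad v_i=\int\omega(u_i)\,dM_i,\qquad m_i=\int u_i\,dM_i.$$
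The number $H_i$ measures discrimination. The random variables $v_i$ and $m_i$ measure dependence on the latent variable.

**Proposition 1** *Suppose that, for every $i$,*
$$Ev_i\le\kappa H_i,\qquad E\omega(m_i/H_i)\le\kappa. \tag{B.1}$$
*Then, with $h=\min(1,L^{-\alpha})$,*
$$\int h\,|f-\tilde f|\le C\kappa,\qquad E\int h\tilde f\,|F-1|\le C(\kappa+\sqrt\kappa). \tag{B.2}$$

**Proof.** Put $H=\sum H_i$, $V=\sum v_i$, $m=\sum|m_i|$ and
$$\eta=\frac V{1+H}+\omega\Big(\frac m{1+H}\Big).$$
Jensen's inequality with weights $H_i/(1+H)$ gives $E\eta\le2\kappa$. Let $R=F-1-\sum u_i$. As $Eu_i=0$, we have $f-\tilde f=\tilde f\,ER$. It therefore suffices to prove, for each value of the latent variable, that
$$\int h\tilde f\,\Big|\sum u_i\Big|\le C(\eta+\sqrt\eta),\qquad \int h\tilde f\,|R|\le C\eta. \tag{B.3}$$

Add to $M_i$ a mass $H_i/2$ at an extra point where $u_i=0$, and normalize by $1-H_i/2\ge1/2$. Let $\bar E$ be expectation under the product of these probability measures. For every $\varphi\ge0$,
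$$\int h\tilde f\,\varphi\le e^{-H/2}\,\bar E\varphi.$$
The variables $a_i=\sqrt{1+u_i}-1$ are independent under $\bar E$, and $u_i=2a_i+a_i^2$. By (A.10),
$$S:=\sum\bar Ea_i^2\le4V,\qquad b:=\sum|\bar Ea_i|\le m+2V.$$
The first integral in (B.3) is thus at most
$$e^{-H/2}\big(2\sqrt{S+b^2}+S\big)\le Ce^{-H/2}(\sqrt V+V+m)\le C(\eta+\sqrt\eta),$$
where we used $|u|\le\omega(u)+\sqrt{\omega(u)}$.

For the second integral, let $T_j=\sum_{|I|\ge j}\prod_{i\in I}a_i$, summed over sets $I$ of cells. Then $F=(1+T_1)^2$, so
$$R=T_1^2+2T_2-\sum a_i^2.$$
Expand $T_j^2$ over pairs $I,I'$, and group the terms by the sizes $l,q,q'$ of $I\cap I'$, $I\setminus I'$ and $I'\setminus I$. For $j=1,2$ this gives
$$\bar ET_j^2\le\sum_{l+q\ge j,\ l+q'\ge j}\frac{S^l\,b^{q+q'}}{l!\,q!\,q'!}\le(S+b^2)^je^{S+2b}.$$
Consequently $\bar E|R|\le4(S+b^2)e^{S+2b}$.

If $V+m\le(1+H)/32$, then $S+2b\le(1+H)/4$ and $S+b^2\le C(1+H)^2\eta$. The second integral is then at most $C(1+H)^2e^{-H/4}\eta\le C\eta$.

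Otherwise $\eta\ge c$. Since $\int\tilde f\,|F-1|\le2$, the second integral is then at most $2+C(\eta+\sqrt\eta)\le C\eta$. □

## C Upper Bounds in Theorems 1 and 3

**Proposition 2** *Let $0<\alpha\le1/2$, and suppose that $\Lambda:=\log(1/p)+1/\alpha\le k/36$. Then every cell with $s_iP_i>0$ satisfies (B.1) with $\kappa=C\Lambda^2/k$.*

**Proof.** We drop the index $i$, except in $f_i$ and $L_i$. By (A.1), $t\le3\sqrt\Lambda$. The value of $u$ at silence is
$$u_*=-\frac P{1-PQ}\int_\lambda^\infty u_yg_s=\frac P{1-PQ}\int_0^\lambda u_yg_s. \tag{C.1}$$

We first bound $H$ from below. We have $H=\int\phi(\log L_i)f_i$, where
$$\phi(\ell)=1-\alpha+\alpha e^{-\ell}-e^{-\alpha\ell}\ge0.$$
Since $\phi'(\ell)=\alpha e^{-\alpha\ell}(1-e^{-(1-\alpha)\ell})$, we get $\phi(\ell)\ge c\min(\alpha\ell^2,\alpha\ell,1)$ for $\ell\ge0$. Given $Y\ge\lambda$, the event $z\ge1/4$ has probability at least $1/4$ by (A.3). On this event (A.6) gives $\ell\ge(\mu+\mu^2)/4$. Hence
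$$H\ge cPQ\min(1,\alpha\mu^2). \tag{C.2}$$

*Case 1: $\mu<6\sqrt\Lambda$.* Here $s<1$ and $\mu=s\sqrt k$. With $\zeta=|z|+\mu$, we have $|\ell|\le\mu\zeta$, and $d\le16s^2\zeta^2$ by Lemma 1. Since $Q\ge p\ge e^{-\Lambda}$ and $|z|\le|y-k|/\sqrt k+\mu$, (A.2) gives
$$\int_\lambda^\infty\zeta^j(g_0+g_s)\le CQ\Lambda^{j/2},\qquad 0\le j\le3. \tag{C.3}$$

We claim that
$$E\omega(u_*)\le CPQs^2\Lambda. \tag{C.4}$$
If $PQ\le1/2$, apply Jensen's inequality to the first expression in (C.1) and use (C.3). If $PQ>1/2$, the second expression gives $E\omega(u_*)\le E(d(Y)\mid Y<\lambda)$. By (A.4), $1-Q\ge e^{-C\Lambda}$, so (A.2) proves the claim in this case too.

Since $g_se^{-\alpha\ell}\le g_0+g_s$ and $M(\{*\})\le1$, it follows from (C.3) and (C.4) that $Ev\le CPQs^2\Lambda$.

Next, $\int uf_i=0$, so $|m|\le\int|u|\,d\nu$, where $\nu$ has density $|L_i^{-\alpha}-1|f_i$. On $[\lambda,\infty)$ this density is at most
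$$P\min(1,\alpha|\ell|)(g_0+g_s).$$
By concavity of $a\mapsto a^\alpha$, the atom of $\nu$ at $*$ is at most $\alpha P(Q-p)$. This in turn is at most the integral of the last display over $[\lambda,\infty)$.

Put $\beta=\min(1,\alpha\mu\sqrt\Lambda)$. By (C.3) and (C.4), $\nu$ has mass at most $CPQ\beta$, and $\int E\omega(u)\,d\nu\le CPQ\beta s^2\Lambda$. Jensen's inequality and the scaling property of $\omega$ now give the second of the bounds
$$\frac{Ev}H\le Cs^2\Lambda\,\frac{PQ}H,\qquad E\omega(m/H)\le Cs^2\Lambda\max\Big(1,\frac{PQ\beta}H\Big)^2. \tag{C.5}$$
By (C.2), the right-hand sides are at most $C(\Lambda/k)\max(\mu^2,1/\alpha)$ and $C(\Lambda/k)\max(\mu^2,\Lambda)$. Both are at most $C\Lambda^2/k$.

*Case 2: $\mu\ge6\sqrt\Lambda$.* Now $z_\lambda\le-\mu/4$, so $1-Q\le e^{-\mu^2/32}$ by (A.1). Then (C.2) gives $H\ge cP$. This time let $\nu$ be the measure on $(0,\infty)$ with density
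$$g_se^{-\alpha\ell}+(1-Q)^{-1/2}g_s1_{\{y<\lambda\}}.$$
Its mass is at most 2. Since $L_i(*)\ge1-Q$, the second expression in (C.1) gives
$$|m|\le P\int|u_y|\,d\nu,\qquad v\le P\int\omega(u_y)\,d\nu.$$
So both $Ev/H$ and $E\omega(m/H)$ are at most $C\int d(y)\,\nu(dy)$.

The first part of $\nu$ has mass
$$\Big(\frac{(1+s)^\alpha}{1+\alpha s}\Big)^k=\exp\Big(-k\int_0^s\frac{\alpha(1-\alpha)a}{(1+\alpha a)(1+a)}\,da\Big)\le e^{-\alpha\mu^2/12}.$$
After normalization, it makes $x$ distributed as $G/(1+\alpha s)$, so that $z^2$ has mean at most $1+\mu^2$. By Hölder's inequality, the second part contributes at most $(1-Q)^{1/4}(\int d^4g_s)^{1/4}$. Lemma 1 therefore gives
$$\int d(y)\,\nu(dy)\le\frac{C\mu^4}k\big(e^{-\alpha\mu^2/12}+e^{-\mu^2/128}\big)\le\frac C{\alpha^2k}\le\frac{C\Lambda^2}k.\qquad\square$$

**Proof of Theorem 3.** By (3), $\Delta\le\int I_\theta\,\Pi(d\theta)$, where
$$I_\theta=\int\min(1,f_0/\tilde f)\,|f_\theta-\tilde f_\theta|\le2.$$
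Fix $\theta$ with $\Pi(B_\theta)>0$, and take $1/\alpha=2+\log(1/\Pi(B_\theta))$. It suffices to show that $I_\theta\le C\Lambda^2/k$. This is trivial if $\Lambda>k/36$, so assume the opposite. Then $\lambda\le2k$.

For $\theta'\in B_\theta$, put $\epsilon_i=\log[(1+s_i(\theta'))/(1+s_i(\theta))]$. With $x=y/(1+s_i(\theta))$,
$$\log\frac{g_{s_i(\theta')}(y)}{g_{s_i(\theta)}(y)}=-k\epsilon_i+x(1-e^{-\epsilon_i})\ge-|\epsilon_i|(k+2x).$$
Let $D_i=|Y_i/(1+s_i(\theta))-k|$ if $Y_i$ is received, and $D_i=0$ otherwise. For silent cells we integrate the resulting bound on $g_{s_i(\theta')}$ over $y<\lambda$. Altogether,
$$\log(\tilde f_{\theta'}/\tilde f_\theta)\ge-\sum_i|\epsilon_i|(5k+2D_i).$$
Let $\bar\epsilon_i$ be the prior mean of $|\epsilon_i|$ given $B_\theta$, so that $\sum\bar\epsilon_i\le1/k$. By Jensen's inequality,
$$\tilde f\ge\Pi(B_\theta)\,\tilde f_\theta\exp\Big(-5-2\sum\bar\epsilon_iD_i\Big).$$

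Under both $f_\theta$ and $\tilde f_\theta$ we have $ED_i^2\le k$. By the inequalities of Minkowski and Markov, the event $\sum\bar\epsilon_iD_i>1$ contributes at most $2/k$ to $I_\theta$. Outside this event, with $L=\tilde f_\theta/f_0$,
$$\min(1,f_0/\tilde f)\le\big(e^7/\Pi(B_\theta)\big)^\alpha\min(1,L^{-\alpha})\le e^5\min(1,L^{-\alpha}).$$
Propositions 1 and 2 complete the proof. □

The upper bound in Theorem 1 follows by taking a point mass for $\Pi$ and using $\Delta\le1$.

## D Lower Bound in Theorem 1

Take $n$ cells with the same $s$, the same $X_i$ and no losses. Choose the weights so that $c_0(1-p)^n=c_1(1-Q)^n$. Then $c_1\ge1/2$, and Naive Bayes declares no target when all cells are silent. This event alone gives
$$\Delta\ge c_1\big[E(1-QW)^n-(1-Q)^n\big]. \tag{D.1}$$

Let $s=\min(1,t/(2\sqrt k))$. Then $z_\lambda\ge t/4$, so $Q\le1-1/e$. By (A.5),
$$\rho z_\lambda\ge st/8\ge c\min\big(1,\log(1/p)/\sqrt k\big). \tag{D.2}$$
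Let $n=\lceil2/Q\rceil$. The function $a\mapsto(1-Qa)^n$ is convex on $[0,1/Q]$. On $[0,1]$ its second derivative is at least $n(n-1)Q^2(1-Q)^{n-2}\ge c$. Since $EW=1$, (D.1) yields
$$\Delta\ge c\,E(1-W)_+^2. \tag{D.3}$$

Let $T$ be $e^{-G/\sqrt k}$ divided by its mean. The gamma Laplace transform gives $ET^2\le(1+1/k)^k\le e$. By (A.7), $E(T\mid Y=y)$ is proportional to $e^{-\vartheta x}$, where
$$\vartheta=\frac{\rho}{\sqrt k+1-\rho}\ge\frac\rho{2\sqrt k}.$$
The constant of proportionality is $1/Ee^{-\vartheta G}\le e^{\vartheta k}$. Hence $E(WT)=E(T\mid Y\ge\lambda)\le e^{-\rho z_\lambda/2}$, and
$$1-e^{-\rho z_\lambda/2}\le E\big((1-W)T\big)\le\sqrt{e\,E(1-W)_+^2}.$$
Together with (D.2) and (D.3), this proves the lower bound. □

## E Proof of Theorem 2

The case $\gamma=0$ follows from Theorem 1. For $0<\gamma<\infty$, Cramér's moderate deviation theorem gives $t^2\sim2\log(1/p)\sim2\gamma\sqrt k$. We will use the following result.

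**Lemma 2** *Let $k\to\infty$, $s\to0$, $z_\lambda\ge0$ and $sz_\lambda\to\sigma<\infty$. Then $W\to e^{\sigma Z-\sigma^2/2}$ in distribution.*

**Proof.** Condition on $Y\ge\lambda$. The gamma law has a nondecreasing hazard rate, so $z-z_\lambda$ is stochastically smaller than $G^\circ$ given $G^\circ\ge0$. Thus $\rho z\to\sigma$ and $\rho x/k\to0$ in probability. By (A.7), $G^\circ$ is distributed as
$$\rho z+2\sqrt{\rho(1-\rho)x/k}\;\mathrm{Re}\langle\mathbf e,\varepsilon\rangle+(1-\rho)\frac{\|\varepsilon\|^2-k}{\sqrt k},$$
which tends to $N(\sigma,1)$. Without the conditioning, $G^\circ$ tends to $N(0,1)$.

Now $W$ is the ratio of the conditional to the unconditional density of $G^\circ$, and it is increasing. Its value at $v$ therefore lies between the ratios of the probabilities of $[v-\epsilon,v]$ and of $[v,v+\epsilon]$. Letting $k\to\infty$ and then $\epsilon\to0$, we see that this value tends to $e^{\sigma v-\sigma^2/2}$. By monotonicity the convergence is locally uniform, and the lemma follows. □

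**Proof of the lower bound.** For finite $\gamma$, take $s=t/(2\sqrt k)$ and $\sigma=\gamma/2$. For $\gamma=\infty$, fix any $\sigma>0$ and take $s=\sigma/t$, noting that $t^2/\sqrt k\to\infty$ by (A.5). In both cases Lemma 2 applies, $Q\to0$, and $Q/p\ge e^{\ell(\lambda)}\to\infty$.

Use the network of (D.1) with $nQ\to\tau$. Then $np\to0$ and $c_1\to1/(1+e^{-\tau})$. The right-hand side of (D.1) tends to the fraction in (4). It remains to maximize over $\tau$, and to let $\sigma\to\infty$ if $\gamma=\infty$. □

**Proof of the upper bound.** Since $\Delta\le1$, we may assume $0<\gamma<\infty$.

*Step 1: Uniform bounds for one cell.* Since $t=O(k^{1/4})$, we have $Q\to1$ uniformly for $s\ge k^{-1/8}$. So (A.9) gives
$$\sup_sQ\operatorname{Var}(W)\to0. \tag{E.1}$$
Moreover, for each $\tau\ge0$,
$$\limsup\ \sup_sEe^{-\tau W}\le\mathcal L_{\gamma/2}(\tau). \tag{E.2}$$
To see this, consider any sequence of ratios $s$. Along a subsequence with $z_\lambda<0$, we have $Q\ge1/e$, and $W\to1$ by (E.1). Along one with $z_\lambda\ge0$, we have $s\to0$ and $sz_\lambda\le t^2/(4\sqrt k)\to\gamma/2$. Then Lemma 2 applies to a further subsequence.

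*Step 2: Faint and loud cells.* Take any sequence of networks, and pass to subsequences as needed. The risk of Naive Bayes is at most $2c_1$, so we may assume that $c_1$ stays away from zero. Put $A=k^{1/8}$ and $\alpha=1/2$, so that $\Lambda\sim t^2/2$. Call a cell **faint** if $s\sqrt k\,t\le A$, and **loud** otherwise.

For large $k$, a faint cell belongs to Case 1 of Proposition 2 and has $\ell\ge\mu t/2$ on $[\lambda,\infty)$. Hence $H\ge cPQ\beta^2$, and both bounds in (C.5) are at most $CA^2/k\to0$. Let primes denote products over the faint cells. Proposition 1 gives
$$E\int\min(f_0',\tilde f')\,|F'-1|\to0. \tag{E.3}$$
In particular, with a target present, $\mathbb P(L'\le\epsilon)\le\epsilon+o(1)$ for $0<\epsilon<1$.

A loud cell has $Q_i\ge e^{A/2}p$, since this holds at the boundary $s\sqrt k\,t=A$ and $Q$ increases with $s$. From now on, sums and products run over loud cells. Put
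$$r_i=P_iQ_i,\qquad \Sigma=\sum r_i,\qquad \Sigma_G=\sum r_iW_i.$$
Let $J$ be the number of messages received from loud cells, and $J_0$ the number of these with $\log L_i\le A/4$. With a target present,
$$EJ_0\le e^{A/4}\sum P_ip\le e^{-A/4}\Sigma,\qquad E(\log L_i)_-\le\int(f_{0i}-f_i)_+\le r_i.$$
The naive likelihood ratio of the whole network therefore satisfies
$$\log L\ge\tfrac A4(J-J_0)-O_P(1+\Sigma). \tag{E.4}$$

*Step 3: The case $\Sigma\to\infty$.* By convexity and (E.2), $\limsup Ee^{-\tau\Sigma_G/\Sigma}\le\mathcal L_{\gamma/2}(\tau)$. The right-hand side tends to zero as $\tau\to\infty$, so $\Sigma_G/\Sigma$ is bounded away from zero in probability. Conditional independence gives $J=\Sigma_G+O_P(\sqrt\Sigma)$. By (E.4), the miss probability tends to zero.

The weighted false alarm probability is at most $\int\min(f_0,\tilde f)\le\prod(1-H_i)$. It also tends to zero, since $H_i\ge P_i(\sqrt{Q_i}-\sqrt p)^2/2\ge r_i/4$. Thus $\Delta\to0$.

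*Step 4: The case $\Sigma\to\tau<\infty$.* The event $J\ge1$ has null probability at most $e^{-A/2}\Sigma\to0$. By (E.4), the probability of a miss on this event also tends to zero. Only the event $J=0$ remains.

Put $U=\prod(1-r_iW_i)$. The naive and true probabilities of $J=0$ are $a=\prod(1-r_i)$ and $b=EU$. To compare them, let $\psi(v)=(1-v)e^v$ and $\delta_i=r_i(W_i-1)$. On $[0,1]$ we have $0\le\psi\le1$ and $|\psi'(v)|\le ev$. By (E.1), $\sum E\delta_i^2\to0$, so the Cauchy-Schwarz inequality gives
$$E\Big|\prod\psi(r_iW_i)-\prod\psi(r_i)\Big|\le e\sum E\big[(r_i+|\delta_i|)|\delta_i|\big]\to0.$$
With $\pi=\prod\psi(r_i)\le1$, it follows that
$$a=\pi e^{-\Sigma},\qquad b=\pi\,Ee^{-\Sigma_G}+o(1).$$
Convexity and (E.2) give $e^{-\Sigma}\le Ee^{-\Sigma_G}\le\mathcal L_{\gamma/2}(\tau)+o(1)$. By (4),
$$|b-a|\le\Psi(\gamma/2)(1+a)+o(1). \tag{E.5}$$

If $a\to0$, then $b\to0$, and the risk of Naive Bayes on $J=0$ is at most $a+b\to0$. So assume that $a$ stays away from zero. On $J=0$ we have $f_0\le f_0'$, $\tilde f=a\tilde f'$ and $f=\tilde f'E(UF')$. Therefore
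$$\big|f/\tilde f-1\big|\le\frac{|b-a|}a+\frac{E|F'-1|}a. \tag{E.6}$$
Insert this into (3), restricted to $J=0$. The second term contributes $o(1)$ by (E.3). For the first term, note that
$$\int_{J=0}\min(c_0f_0,c_1\tilde f)\le\min(c_0,c_1a)\le\frac a{1+a}.$$
Now (E.5) gives $\Delta\le\Psi(\gamma/2)+o(1)$.

*Step 5: Recalibration.* The regret already tends to zero in every case except the last one. In that case replace $\tilde f$ by $(b/a)\tilde f$, which amounts to a change of threshold. The factor stays away from zero and infinity, so the argument for $J\ge1$ is unchanged. On $J=0$, the right-hand side of (E.6) becomes $E|F'-1|/b$, and the regret tends to zero by (E.3). □
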